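# The VC-dimension of deep networks with arbitrary activations: a universal lower bound and the full range of depth dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Harvey, Liaw and Mehrabian showed that ReLU networks with $W$ parameters and $L$ layers can have VC-dimension $\Omega(WL\log(W/L))$, and that this is nearly tight. We determine how far a change of activation function can move this bound. The same lower bound holds, with one absolute constant, for *every* continuous non-polynomial activation, even for fully connected networks with a single input. It is attained by $1/(1+x^2)$.

For each $\alpha>0$ we also construct a nondecreasing step function whose networks have VC-dimension $\Theta(W\log W+WL^\alpha)$, and a nondecreasing continuous function whose networks have VC-dimension $\Theta(WL\log W+WL^{1+\alpha})$. Hence the exponents with which depth can enter the VC-dimension are exactly $\{0\}\cup[1,\infty]$ for continuous activations, and all of $[0,\infty]$ for step functions.

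**Keywords:** VC-dimension, neural networks, activation functions, depth, bit extraction

## 1 Introduction

Designers of deep networks choose among many activation functions. For approximation, the effect of this choice is described by a classical dichotomy: a continuous activation gives a universal approximator exactly when it is not a polynomial (Leshno et al., 1993). For generalization there is no comparable statement. The VC-dimension, which governs the sample complexity of classification (Blumer et al., 1989), has been studied for one family of activations at a time.

**Definition 1 (growth function, VC-dimension).** Let $\mathcal F$ be a class of real functions, and let $\operatorname{sgn}(y)=\mathbf 1[y>0]$. The *labelings* of points $x_1,\dots,x_m$ are the vectors $(\operatorname{sgn} f(x_j))_{j\le m}$ with $f\in\mathcal F$. The *growth function* $\Pi(m)$ is the largest number of labelings of $m$ points. Points with $2^m$ labelings are *shattered*, and the *VC-dimension* is the supremum of the sizes of shattered sets.

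Write $\mathrm{VC}_\psi(W,L)$ for the largest VC-dimension of an architecture with activation $\psi$, at most $W$ parameters and at most $L$ layers. For the ReLU, Bartlett, Harvey, Liaw and Mehrabian (2019) proved
$$c\,WL\log(W/L)\ \le\ \mathrm{VC}_\psi(W,L)\ \le\ C\,WL\log W .$$
They drew attention to the way the role of depth changes with the activation. It plays no role for piecewise constant functions, enters linearly for piecewise linear ones, and enters at most quadratically for piecewise polynomials. The next definition isolates this quantity.

**Definition 2 (depth exponent).** The *depth exponent* of $\psi$ is the infimum of all $\beta\ge0$ such that $\mathrm{VC}_\psi(W,L)=O(WL^\beta\log W)$ for $W\ge L\ge2$. It is $\infty$ if there is no such $\beta$.

Can some continuous activation retain universal approximation and have asymptotically smaller VC-dimension than the ReLU? Which depth exponents occur at all? We answer both questions.

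### 1.1 Our results

The first result assumes nothing beyond continuity. We put $\deg\psi=\infty$ when $\psi$ is not a polynomial.

**Theorem 3 (Main lower bound).** *There is an absolute constant $C$ such that, for every continuous non-affine $\psi:\mathbb R\to\mathbb R$ and all $W\ge CL\ge C^2$,*
$$\mathrm{VC}_\psi(W,L)\ \ge\ \tfrac1C\, WL\log\min\{W/L,\ \deg\psi\}.$$

The proof is in Section 2. The earlier general lower bounds were $\Omega(W^2)$ at unbounded depth (Koiran and Sontag, 1997) and $\Omega(WL)$ (Bartlett, Maiorov and Meir, 1998). Both require a nonzero derivative somewhere, together with a further condition such as sigmoidal limits.

The ReLU bound transfers to any activation that approximates the ReLU arbitrarily well with a bounded number of units. Most activations in practical use do so (Zhang, Lu and Zhao, 2024), and for them Theorem 3 is not new. That route is unavailable in general. It fails already for rational activations, since rational functions of bounded degree cannot approximate $|x|$ arbitrarily well (Newman, 1964).

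The lower bound needs neither skip connections nor high-dimensional inputs.

**Theorem 4.** *Let $\psi$ be continuous and not a polynomial, and let $N\ge19$ and $L\ge5$. Put $r=\lfloor (N-5)/7\rfloor$ and $h=\lfloor (L-2)/3\rfloor$. The fully connected network with one real input and $L$ hidden layers of width $N$ has VC-dimension at least*
$$h^2r^2\lfloor\log_2 r\rfloor=\Omega(N^2L^2\log N).$$

The proof is in Section 3. Both theorems are sharp, by the following degree count in the manner of Goldberg and Jerrum (1995), proved in Section 4.

**Theorem 5.** *Let $W\ge L\ge 2$ and $d\ge2$. If $\psi$ is a polynomial of degree $d$, then $\mathrm{VC}_\psi(W,L)=O(WL\log d)$. If $\psi$ is a ratio of polynomials of degree at most $d$ whose denominator has no real zero, then $\mathrm{VC}_\psi(W,L)=O(WL\log(dW/L))$.*

Thus, throughout the range $W\ge CL\ge C^2$,
$$\min_{\psi\ \text{continuous, not a polynomial}}\mathrm{VC}_\psi(W,L)=\Theta\big(WL\log(W/L)\big),$$
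and $1/(1+x^2)$ attains this order. When $L\le W^{0.99}$, so does the ReLU.

Our last result shows that the gap between no dependence and linear dependence is the only restriction on the exponent, and that it is due to continuity. Step functions below may have infinitely many jumps, but only finitely many in each bounded interval.

**Theorem 6 (Main construction).** *For every $\alpha>0$ there are a nondecreasing step function $\psi_0$, a nondecreasing continuous function $\psi_1$, and a constant $C$, such that for all $W\ge CL\ge C^2$,*
$$\mathrm{VC}_{\psi_0}(W,L)=\Theta(W\log W+WL^{\alpha}),\qquad \mathrm{VC}_{\psi_1}(W,L)=\Theta(WL\log W+WL^{1+\alpha}).$$
*The function $\psi_1$ is piecewise linear on every bounded interval. The upper bounds hold for all $W\ge L\ge2$, and the implied constants depend only on $\alpha$.*

The proof is in Section 5. The main work lies in the upper bounds, since a careless choice of infinitely many pieces makes the VC-dimension infinite.

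**Corollary 7.** *The set of depth exponents of continuous activations is $\{0\}\cup[1,\infty]$, and $0$ occurs only for affine functions. The set of depth exponents of nondecreasing step functions is $[0,\infty]$.*

*Proof.* Affine activations give VC-dimension at most $W$. Every other continuous activation has exponent at least 1, by Theorem 3 with $W=\lceil CL\rceil$. The threshold function has exponent 0 (Baum and Haussler, 1989), and the ReLU has exponent 1. The functions $\sin x$ and $\lfloor x\rfloor$ are standard examples with infinite VC-dimension. Theorem 6 supplies the remaining values. ∎

**Remark 8.** For $\alpha=1$, the VC-dimension for $\psi_1$ has exactly the order $WL\log W+WL^2$ of the upper bound of Bartlett, Maiorov and Meir (1998). However, $\psi_1$ has infinitely many pieces. We do not settle whether that bound is tight for a piecewise polynomial with finitely many pieces.

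For $W\ge CL\ge C^2$, the picture for continuous activations is as follows.

- **Affine.** The VC-dimension is $\Theta(W)$.
- **Polynomial of degree $2\le d\le W/L$.** It is $\Theta(WL\log d)$.
- **Rational and not polynomial.** It is $\Theta(WL\log(W/L))$, with constants depending on the degree.
- **Any other.** It is $\Omega(WL\log(W/L))$, and every depth exponent in $[1,\infty]$ occurs.

### 1.2 Related work

Anthony and Bartlett (1999) survey the classical results. Karpinski and Macintyre (1997) proved polynomial upper bounds for the logistic function and other Pfaffian activations. At the other extreme, Sontag (1992) found a smooth sigmoid for which a fixed network has infinite VC-dimension; see Cheng, Wang and Wang (2026) for a recent example of infinite VC-dimension. For the ReLU, the order of the bound in Theorem 4 also follows from the approximation results of Shen, Yang and Zhang (2022); see also Nagler (2026).

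Our proof of Theorem 3 follows the select-then-extract plan of Bartlett, Maiorov and Meir (1998), with several bits per layer as in Bartlett et al. (2019). We replace binary expansions by itineraries of interval maps. Such itineraries were used to study depth by Chatziafratis et al. (2020) and by Sanford and Chatziafratis (2022). Our storage channels resemble the registers of Kidger and Lyons (2020), which rely on a derivative to imitate the identity.

The proof of Theorem 6 borrows from model theory. Friedman and Miller (2005) showed that adding a rapidly growing sequence to the real field leaves it tame. Lemma 13 is a finite, quantitative form of the shrinking of indiscernibles (Baldwin and Benedikt, 2000). Its proof adapts the standard argument that bounds dp-rank by VC-density (see Aschenbrenner et al., 2016).

### 1.3 Notation

We use the network model of Bartlett et al. (2019). An architecture is a directed acyclic graph with input nodes and one output node. The parameters are a weight for each edge and a bias for each non-input node. A node's *net input* is its bias plus the weighted sum of the outputs of its predecessors. Hidden units apply $\psi$ to their net input, and the output node returns it unchanged. The layer of a node is the length of the longest path ending there, and edges may skip layers. In a *fully connected* network the edges are exactly those between consecutive layers.

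We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{1,2,\dots\}$, and $e_1,e_2,\dots$ are the standard basis vectors. A *layer with $n$ units* is an affine map, followed by $n$ copies of $\psi$, followed by another affine map. When such layers are composed, adjacent affine maps merge.

## 2 Proof of Theorem 3

The usual bit extraction copies a real number from layer to layer and subtracts the digits already read. We cannot assume that a continuous activation does either. Instead we use maps that are merely *onto*, and let the intermediate value theorem find the weights.

Throughout this section, $\psi$ is continuous and not affine. We need two building blocks. The first is a substitute for the identity and for multiplication by a bit.

**Lemma 9.** *There are functions $\phi(v)$ and $\Gamma(v,c)$, computed by layers with one and three units respectively, such that*
$$\phi(0)=\Gamma(0,1)=0,\qquad \phi(1)=\Gamma(1,1)=1,\qquad \Gamma(v,0)=0\ \text{ for all } v\in\mathbb R .$$

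*Proof.* Since $\psi$ is not constant, an affine change of its argument and of its value gives $\phi$. A continuous function whose second differences all vanish is affine. So $\Delta=\psi(\nu+2\eta)-2\psi(\nu+\eta)+\psi(\nu)$ is nonzero for some $\nu,\eta$. Take
$$\Gamma(v,c)=\big(\psi(\nu+\eta v+\eta c)-\psi(\nu+\eta v)-\psi(\nu+\eta c)+\psi(\nu)\big)/\Delta .\qquad∎$$

The second block reads one symbol from a real number and passes on a remainder.

**Lemma 10.** *Let $2\le n\le\deg\psi$, let $v_1,\dots,v_n\in\mathbb R^D$, and let $\varepsilon>0$. There is a layer with $2n+1$ units computing a map $t\mapsto(V(t),G(t))\in\mathbb R^D\times\mathbb R$ with the following property. For every $\sigma\in[n]$ and $t'\in[0,1]$, some $t\in[0,1]$ satisfies*
$$\|V(t)-v_\sigma\|_\infty<\varepsilon\quad\text{and}\quad G(t)=t'.$$

*Proof.* We first recall that a layer with $p\le\deg\psi+1$ units can interpolate arbitrary vector values at $p$ distinct points $t_1,\dots,t_p$ (compare Pinkus, 1999, Theorem 5.1). If $\psi$ is not a polynomial, the functions $t\mapsto\psi(wt+b)$ span a dense subspace of the continuous functions on any compact interval (Leshno et al., 1993). If $\psi$ is a polynomial, they span all polynomials of degree at most $\deg\psi$. In both cases the vectors $(\psi(wt_j+b))_{j\le p}$ span $\mathbb R^p$, so $p$ of them form a basis.

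Use $n+1$ units to obtain $G_0$ with $G_0(j/n)=(-1)^j$ for $0\le j\le n$. Each interval $((\sigma-1)/n,\sigma/n)$ contains a boundary point $t_\sigma$ of the open set $\{G_0>0\}$, and $G_0(t_\sigma)=0$. Use $n$ more units to obtain $V$ with $V(t_\sigma)=v_\sigma$.

Choose $t'_\sigma\in[0,1]$ with $G_0(t'_\sigma)>0$, so close to $t_\sigma$ that $\|V-v_\sigma\|_\infty<\varepsilon$ on the closed interval between them. Put $G=G_0/\min_\sigma G_0(t'_\sigma)$. On that interval $G$ takes every value in $[0,1]$. ∎

Applying the lemma backwards along a word gives the following.

> **(R)** For every word $\sigma_1\dots\sigma_h$ over $[n]$ there is $t\in[0,1]$ such that $\|V(G^{\ell-1}(t))-v_{\sigma_\ell}\|_\infty<\varepsilon$ for all $\ell\in[h]$.

Here $G^{\ell}$ denotes the $\ell$-th iterate.

A *controlled network* with $\Lambda$ hidden layers takes as input a sequence of $\Lambda$ *control vectors* in $\mathbb R^r$. Its $\lambda$-th hidden layer reads the previous hidden layer and the $\lambda$-th control vector. Its output reads the last hidden layer.

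**Theorem 11.** *Let $h,r,b,\Lambda$ be positive integers with $2^b\le\min\{r,\deg\psi\}$ and $\Lambda\ge3h+1$. The controlled network with $\Lambda$ hidden layers of width $5r+2$ shatters a set of $h^2r^2b$ inputs, all of whose control vectors lie in $\{0,e_1,\dots,e_r\}$. Every labeling is realized with all outputs nonzero.*

*Proof.* By Lemma 9 and continuity, there is $\varepsilon>0$ such that
$$|\phi^{p}(\Gamma(v,1))-\beta|<\tfrac12\qquad\text{whenever }\beta\in\{0,1\},\ |v-\beta|<\varepsilon,\ 0\le p\le\Lambda. \tag{1}$$
Let $(V,G)$ be given by Lemma 10 for this $\varepsilon$ and the $2^b$ vectors of $\{0,1\}^b$. In the description below, $c$ is the control vector of the current layer, and assignments within a layer are simultaneous.

*Selection.* Start with $s=0$. For $\ell\in[h]$, let $A^\ell$ be an $r\times r$ matrix with rows $A^\ell_j$. Layer $2\ell-1$ computes
$$s\leftarrow\phi(s),\qquad v_j\leftarrow\phi(\langle A^\ell_j,c\rangle)\quad(j\in[r]),$$
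and layer $2\ell$ computes
$$s\leftarrow\phi(s)+\sum_{j\le r}\Gamma(v_j,c_j).$$

*Extraction.* Start with $o=0$ and $u=0\in\mathbb R^b$. Every layer after layer $2h$ computes
$$o\leftarrow\phi(o)+\sum_{k\le b}\Gamma(u_k,c_k),\qquad u\leftarrow V(s),\qquad s\leftarrow G(s).$$
The output is $o-\frac12$. No layer has more than $\max\{3r+1,\ 3b+2^{b+1}+2\}\le5r+2$ units.

The inputs are indexed by $(\ell,i,j,\ell',k)\in[h]\times[r]\times[r]\times[h]\times[b]$. This input has control vector $e_i$ at layer $2\ell-1$, $e_j$ at layer $2\ell$, $e_k$ at layer $2h+\ell'+1$, and $0$ elsewhere. Since $\Gamma(\cdot,0)=0$ and $\phi(0)=0$, the value of $s$ after layer $2h$ is
$$s^*=\phi^{2(h-\ell)}\big(\Gamma(\phi(A^\ell_{ji}),1)\big).$$
This depends on the single entry $A^\ell_{ji}$, through a continuous map that fixes 0 and 1. So the $hr^2$ numbers $s^*$, one for each triple $(\ell,i,j)$, can be given arbitrary values in $[0,1]$ independently.

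In the same way, the final value of $o$ is $\phi^{p}(\Gamma(v,1))$, where $p=\Lambda-2h-\ell'-1$ and $v$ is the $k$-th coordinate of $V(G^{\ell'-1}(s^*))$.

For each triple $(\ell,i,j)$, a labeling prescribes a word of length $h$ over $\{0,1\}^b$. Choose $s^*$ for this word by (R). Then (1) shows that all outputs are nonzero and have the prescribed signs. ∎

To deduce Theorem 3, take
$$h=\lfloor (L-2)/3\rfloor,\quad \Lambda=3h+1,\quad r=\big\lfloor\sqrt{W/(45L)}\big\rfloor,\quad b=\lfloor\log_2\min\{r,\deg\psi\}\rfloor .$$
For $C$ large we have $h,b\ge1$ and $r\ge2$. The controlled network has at most $L$ layers, each with at most $(5r+2)(6r+3)\le45r^2$ parameters. It shatters $h^2r^2b=\Omega(WL\log\min\{W/L,\deg\psi\})$ points. ∎

## 3 Proof of Theorem 4

We let the single input number carry the whole sequence of control vectors.

Apply Theorem 11 with the given $h$ and $r$, with $b=\lfloor\log_2r\rfloor$, and with $\Lambda=L-1$. Fix one parameter vector for each labeling. There are finitely many inputs and labelings, the outputs are nonzero, and they depend continuously on the control vectors. So there is $\varepsilon'>0$ such that no output changes sign when the control vectors are perturbed by less than $\varepsilon'$ in each coordinate.

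Since $\deg\psi=\infty$, Lemma 10 applies to $\varepsilon'$ and the $r+1$ vectors $0,e_1,\dots,e_r$. It gives a layer $(V',G')$ with $2r+3$ units. Place a chain of $\Lambda$ copies of it in hidden layers $1,\dots,\Lambda$, starting from the input $t$. Place the $\lambda$-th layer of the controlled network in hidden layer $\lambda+1$, with $V'((G')^{\lambda-1}(t))$ as its control vector.

All edges join consecutive layers, and the width is at most $7r+5\le N$. By (R), each of the $h^2r^2b$ control sequences is reproduced to within $\varepsilon'$ by some $t\in[0,1]$. These numbers $t$ do not depend on the labeling, so they are shattered. ∎

## 4 Proof of Theorem 5

We use the following form of Warren's (1968) bound; see Anthony and Bartlett (1999, Theorem 8.3).

**Lemma 12.** *For polynomials $P_1,\dots,P_m$ of degree at most $D\ge 1$ in $n\le m$ real variables, the vector $(\operatorname{sgn}P_j)_{j\le m}$ takes at most $2(2emD/n)^n$ values.*

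Suppose that on each fixed input the sign of the output is the sign of a polynomial of degree at most $D$ in the $W$ parameters. Then Lemma 12 bounds the VC-dimension by $O(W\log(2D))$. For a polynomial activation we may take $D=(2d)^L$, which proves the first claim.

Now let $\psi=P/Q$, fix an input, and let $k_\ell$ be the number of hidden units in layer $\ell$. We claim that the outputs of all nodes in layers $0,\dots,\ell$ are rational functions of the parameters with a common, nowhere vanishing denominator $g_\ell$. Moreover, $g_\ell$ and all numerators have degree at most $D_\ell$, where $D_0=0$ and
$$D_\ell+1=(D_{\ell-1}+1)(1+dk_\ell).$$

Indeed, a net input in layer $\ell$ has the form $f/g_{\ell-1}$ with $\deg f\le D_{\ell-1}+1$. The unit outputs the ratio of $g_{\ell-1}^dP(f/g_{\ell-1})$ and $g_{\ell-1}^dQ(f/g_{\ell-1})$. These are polynomials of degree at most $d(D_{\ell-1}+1)$, and the second never vanishes. Multiplying $g_{\ell-1}$ by the $k_\ell$ new denominators proves the claim.

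The output has the sign of its numerator times its denominator. By the AM-GM inequality, this product has degree at most $2\prod_\ell(1+dk_\ell)\le2(1+dW/L)^L$. ∎

## 5 Proof of Theorem 6

Fix $\alpha>0$, and put $k=\lceil\alpha\rceil$ and $q=k+3$. All constants in this section may depend on $\alpha$.

The idea is to use widely separated numbers $\rho_i$ as the addresses of a memory. Near $\rho_i$, the activation stores one bit and pointers to $k$ other addresses. A network of depth $L$ can follow $L$ pointers, and we arrange that about $L^\alpha$ free bits lie within that distance. The separation of the $\rho_i$ prevents any useful arithmetic on addresses.

### 5.1 A sparse sequence

A *formula* is a first-order formula over the ordered field of real numbers. Its *length* is its number of symbols, each variable counting as one.

**Lemma 13.** *There is a sequence with $\rho_1\ge2q$ and $\rho_{i+1}\ge2q\rho_i$ that has the following property. For every $K\ge1$ and $x\in\mathbb R^K$ there is a set $E\subset\mathbb N$, with $[K]\subseteq E$ and $|E|\le19K^2$, such that*
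$$\Phi(x,\rho_{i_1},\dots,\rho_{i_n})\iff\Phi(x,\rho_{\pi(i_1)},\dots,\rho_{\pi(i_n)})$$
*whenever $\Phi$ is a formula of length at most $K$, the indices $i_1,\dots,i_n$ with $n\le K$ are distinct, and $\pi:E\cup\{i_1,\dots,i_n\}\to\mathbb N$ is strictly increasing and fixes every element of $E$.*

*Proof.* By Tarski's quantifier elimination, there is a finite set $\mathcal P_K$ of polynomials in $x_1,\dots,x_K,\tau_1,\dots,\tau_K$ such that the values $\operatorname{sgn}P$, for $P\in\mathcal P_K$, determine the truth of every formula of length at most $K$ in these variables. We may assume that $\mathcal P_K$ is closed under permuting the $\tau$'s.

*Choice of the sequence.* We construct infinite sets $Z_0\supset Z_1\supset\cdots$, with $Z_0=\{(2q)^j:j\in\mathbb N\}$, and put $\rho_K=\min Z_{K-1}$. Once $\rho_1,\dots,\rho_K$ are chosen, consider all statements of the form
$$\exists x'\in\mathbb R^K\ \ \forall j\in\{0,\dots,K\}:\quad \operatorname{sgn}P_j(x',\xi_j)\ne\operatorname{sgn}P_j(x',\xi'_j).\tag{2}$$
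Here $P_j\in\mathcal P_K$, and each entry of the $K$-tuples $\xi_j,\xi'_j$ is one of the constants $\rho_1,\dots,\rho_K$ or one of at most $(K+1)^2$ variables $z_1<z_2<\cdots$. There are finitely many such statements. By Ramsey's theorem, there is an infinite $Z_K\subset Z_{K-1}\setminus\{\rho_K\}$ on which each of them has the same truth value for all increasing choices of the $z$'s. Note that $\rho_i\in Z_K$ for all $i>K$.

*There are few cuts.* Fix $K$ and $x$. Call $e>K$ a *cut* if there are $P\in\mathcal P_K$ and *witnesses* $i_2,\dots,i_K\notin\{e,e+1\}$ with
$$\operatorname{sgn}P(x,\rho_e,\rho_{i_2},\dots,\rho_{i_K})\ne\operatorname{sgn}P(x,\rho_{e+1},\rho_{i_2},\dots,\rho_{i_K}).$$
Suppose there are $(K+1)(4K+5)$ cuts, and fix witnesses for each. Draw an arc from $e$ to $e'\neq e$ if $\{e',e'+1\}$ contains $e$, $e+1$ or a witness of $e$. Out-degrees are at most $2K+2$, so by Turán's theorem there are $K+1$ cuts $e_0,\dots,e_K$ with no arc between them.

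These cuts give a true statement of the form (2), in which $\rho_{e_j}$ and $\rho_{e_j+1}$ occur only in the $j$-th condition. Let $R$ be large. Keeping their order, move the indices greater than $K$ in this statement apart, so that each pair $\{e_j,e_j+1\}$ has a run of $R+1$ consecutive indices to itself. By the choice of $Z_K$, the statement stays true for each of the $R^{K+1}$ ways to place every pair at two adjacent positions of its run.

For $x'\in\mathbb R^K$, form the array whose $j$-th row lists the values of $\operatorname{sgn}P_j$ along the $j$-th run. By Lemma 12 there are $O(R^K)$ such arrays. If $D$ bounds the degrees in $\mathcal P_K$, each row changes value at most $2D$ times. So one array serves at most $(2D)^{K+1}$ placements. This gives $R^{K+1}=O(R^K)$, with a constant independent of $R$, which is false for large $R$.

*Conclusion.* Let $E$ consist of $[K]$ and the cuts. Then $|E|\le K+(K+1)(4K+5)\le19K^2$. Call the maximal intervals of $\mathbb N\setminus E$ the *gaps* of $E$. The map $\pi$ keeps each index outside $E$ in its gap. So both index tuples can be brought to the same tuple by pushing these indices to the bottoms of their gaps, one step at a time and without collisions. Each step replaces some $e+1$ by $e$, where $e>K$ is not a cut. Hence no step changes any $\operatorname{sgn}P$. (Unused variables $\tau$ are set to $\rho_1$.) ∎

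### 5.2 The activation functions

For each *base* $B=2^n$ with $n\ge1$, put $\gamma_B=2^{\lfloor(k-\alpha)n\rfloor}$ and $F_B=B^k/\gamma_B$. Then $\gamma_B$ divides $B$, and $B^\alpha\le F_B\le2B^\alpha$.

Divide $\mathbb N$ into consecutive *segments*, one for each base, in increasing order. The segment of base $B$ is a *buffer* of $B^k$ indices followed by a *core*. The core consists of $2^{F_B}$ *cells* of $B^k$ indices each.

The largest index of a cell is its *top*. In a cell with top $s$, the indices $s-g\gamma_B$ with $0\le g<F_B$ are *marked*. Choose bits $\omega_i$ so that $\omega_i=0$ at all unmarked indices, and each binary word of length $F_B$ is written on the marked indices of exactly one cell of base $B$.

For $i$ in the core of base $B$, put $u_{i,2}=\omega_i$, and $u_{i,j+3}=\rho_{i-B^j}$ for $0\le j<k$. All other $u_{i,t}$ are zero. Define
$$\psi_0(y)=\begin{cases}0,& y\le\rho_1,\\ t\rho_i+u_{i,t},& t\rho_i<y\le(t+1)\rho_i,\quad 1\le t<q,\\ q\rho_i,& q\rho_i<y\le\rho_{i+1},\end{cases}\qquad\quad \psi_1(y)=\int_0^1\psi_0(y-z)\,dz .$$

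Since $0\le u_{i,t}\le\rho_i$, both functions are nondecreasing. The function $\psi_1$ replaces each jump of $\psi_0$ by a linear ramp on the unit interval to its right. Both functions vanish on $(-\infty,0]$. For $i$ in the core of base $B$ and $0\le j<k$, both satisfy
$$\psi(2\rho_i)=\rho_i,\qquad\psi(3\rho_i)=2\rho_i+\omega_i,\qquad\psi((j+4)\rho_i)=(j+3)\rho_i+\rho_{i-B^j}.\tag{3}$$

### 5.3 The lower bounds

Let $B$ be the largest base with $kB\le L/4$, so that $F_B=\Omega(L^\alpha)$. Let $Z=q\rho_{i^*}$, where $i^*$ is the last index in the segment of base $B$.

**Lemma 14.** *For $\psi\in\{\psi_0,\psi_1\}$ there is a network with at most $kB$ hidden layers of at most three units and $O(L)$ parameters, with an input $\tau$ and some control inputs, that has the following property. For each $0\le g<F_B$ there is a setting of the control inputs under which the output on $\tau=\rho_s$ is $\omega_{s-g\gamma_B}-\frac12$, for every top $s$ of base $B$.*

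*Proof.* For each $0\le j<k$, use $B-1$ layers of the form
$$\tau\leftarrow\psi(2\tau-z')+\psi((j+4)\tau-z)-(j+3)\,\psi(2\tau-z),$$
each with its own control inputs $z,z'$. Let $\tau=\rho_i$ with $i$ in the core. By (3), the setting $(z,z')=(Z,0)$ leaves $\tau$ unchanged, and $(z,z')=(0,Z)$ changes it to $\rho_{i-B^j}$.

Following the base-$B$ digits of $g\gamma_B<B^k$ takes $\rho_s$ to $\rho_{s-g\gamma_B}$ without leaving the cell. One more layer outputs $\psi(3\tau)-2\psi(2\tau)-\frac12$. ∎

Let $n=\lfloor W/4\rfloor$, and let $x\in\{e_1,\dots,e_n\}$ be a further input.

*The step function.* Feed $\tau=\psi_0(\langle a,x\rangle)$ to the network of Lemma 14. Setting $a_j=2\rho_s$ selects the cell with top $s$ when $x=e_j$. Every word occurs in some cell, so $nF_B=\Omega(WL^\alpha)$ points are shattered. The network has $n+O(L)\le W$ parameters and at most $L$ layers.

Also, $\psi_0(\rho_1+\varepsilon y)/\rho_1=\operatorname{sgn}(y)$ whenever $\varepsilon>0$ and $|\varepsilon y|\le\rho_1$. So $\psi_0$ simulates threshold units on any finite set of inputs. Maass (1994) showed that threshold networks of constant depth with $W$ parameters can have VC-dimension $\Omega(W\log W)$. This gives the other term.

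*The continuous function.* Here one parameter can hold $H=\lfloor L/2\rfloor$ addresses. Let $I_s=[2\rho_s-1,2\rho_s]$ for each top $s$ of base $B$. On $I_s$ we have $\psi_1=\rho_s$, while
$$G(y)=Z\big(\psi_1(y+1)-\psi_1(y)\big)$$
runs continuously from $0$ to at least $Z$. Hence $G(I_s)\supseteq I_{s'}$ for all tops $s,s'$. For any tops $s_1,\dots,s_H$ there is therefore a number $y_1$ whose iterates $y_\ell=G^{\ell-1}(y_1)$ lie in $I_{s_\ell}$ for all $\ell\in[H]$.

Put $y_1=\langle a,x\rangle$, and compute $\psi_1(y_\ell)$ and $\psi_1(y_\ell+1)$ in layer $\ell$. With control inputs $z_1,\dots,z_H$, form
$$\tau=\sum_{\ell\le H}\psi_1\big(2\psi_1(y_\ell)-z_\ell\big).$$
If $z_\ell=0$ and the other control inputs equal $Z$, then $\tau=\rho_{s_\ell}$. Feeding $\tau$ to the network of Lemma 14 shatters $nHF_B=\Omega(WL^{1+\alpha})$ points. This uses $2n+O(L)\le W$ parameters and at most $L$ layers.

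Theorem 3 gives the further lower bound $\Omega(WL\log(W/L))$. Since $\log W=O(\log(W/L)+L^\alpha)$, the lower bound for $\psi_1$ follows.

### 5.4 The upper bounds

We show that each labeling can be realized using only a small set of pieces of $\psi$, taken from a short list of such sets. We then apply the following case of the main upper bound of Bartlett et al. (2019).

**Lemma 15.** *Consider an architecture with at most $W$ parameters and at most $L$ layers. Let the activation have at most $p$ pieces and be piecewise constant, with $M=W$, or piecewise linear and not necessarily continuous, with $M=WL$. Then $\Pi(m)\le(4empL)^M$ for all $m\ge M$.*

Fix $\psi\in\{\psi_0,\psi_1\}$ and an architecture with at most $W$ parameters and at most $L\le W$ layers. For $\psi_0$, let $W_\ell$ be the number of parameters in layer $\ell$, and let $M=W$. For $\psi_1$, let $W_\ell=W$ and $M=WL$. In both cases $\sum_\ell W_\ell\le M$. Fix inputs $x_1,\dots,x_m$ with $m\ge M$.

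**Indices and moves.** The *index* of a real number $y$ is the $i$ with $\rho_i<y\le\rho_{i+1}$, or $1$ if $y\le\rho_1$. The *moves* from $i$ lead to $i+1$, to $i-1$ if $i>1$, and to each $i-B^j$ with $0\le j<k$ if $i$ is in the core of base $B$. The *symbol* of $i$ records $\omega_i$ and whether $i$ is in a core. The definition of $\psi$ shows the following.

> **(P)** The numbers with index $i$ split into at most $2q+1$ intervals, called *pieces*, on each of which $\psi$ is affine, and constant if $\psi=\psi_0$. The finite endpoints and the coefficients are integer polynomials in $\rho_i$ and in the $\rho_{i'}$ for the targets $i'$ of the moves from $i$. These polynomials depend only on the symbol of $i$ and on whether $i=1$.

The statements about the network used below can be written by quantifying over the parameters, and over the net input and output of each unit on each $x_j$. By (P), they are formulas of length $O(mW)$ in the coordinates of the $x_j$ and in $O(mW)$ of the $\rho_i$. Choose $K=O(mW)$ to bound these lengths and numbers of variables. Let $x\in\mathbb R^K$ list the coordinates of all the $x_j$, padded with zeros.

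Put $r=2L$, $R=50L$ and $\lambda=L^\alpha+\log K$. Let $s_0$ be the last index in the segments of base at most $16L$, so that $s_0=2^{O(L^\alpha)}$.

Take the set $E$ of Lemma 13 and enlarge it twice. First add $[s_0]$. Then add every gap with fewer than $K(R+1)$ elements. The conclusion of Lemma 13 still holds, and $\log|E|=O(\lambda)$. The set $E$ does not depend on the parameters of the network.

**Lemma 16.** *For every parameter vector there is a set $S\subset\mathbb N\setminus E$ with $|S|\le4M$ such that the index of every net input of a hidden unit, on every $x_j$, can be reached from $E\cup S$ in fewer than $r$ moves.*

*Proof.* Fix the parameter vector. Let $T_\ell$ consist of the indices that occur in layers before $\ell$, together with the targets of the moves from them. Call an index $I$ that occurs in layer $\ell$ *new* if $I,I+1\notin E\cup T_\ell$. Let $S$ be the set of new indices of all hidden layers.

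An index in layer $\ell$ that is not new can be reached in at most two moves from $E$ or from an index in an earlier layer. By induction, every index in layer $\ell\le L-1$ can be reached from $E\cup S$ in at most $2\ell<r$ moves. It remains to show that layer $\ell$ has fewer than $4n$ new indices, where $n=W_\ell$.

Suppose not. Choose $2n$ new indices $I_1,\dots,I_{2n}$ of the same parity, so that the pairs $\{I_j,I_j+1\}$ are disjoint. For each $I_j$ choose a unit and an input at which it occurs.

On each input, replace the activation of every unit in an earlier layer by the affine function that it currently uses. The chosen net inputs become polynomials $P_1,\dots,P_{2n}$ of degree at most $L$ in at most $n$ parameters. Their coefficients depend only on $x$ and on the $\rho_i$ with $i\in T_\ell$. The statement
$$\exists a\ \ \forall j\in[2n]:\quad\rho_{I_j}<P_j(a)\le\rho_{I_j+1}\tag{4}$$
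is true.

Every gap of $E$ has at least $K(R+1)$ elements. So we can move the elements of $T_\ell\setminus E$ and the $2n$ pairs within their gaps, keeping their order, so that each pair has a run of $R+1$ consecutive indices to itself. Let $P_j^*$ be the polynomials obtained from the moved copy of $T_\ell$. By Lemma 13, statement (4) holds for the $P_j^*$ under each of the $R^{2n}$ placements of the pairs in their runs.

Different placements give different sign vectors of the $2n(R+1)$ polynomials $P_j^*-\rho_i$, where $i$ ranges over the $j$-th run. Lemma 12 now gives
$$(2500L^2)^n=R^{2n}\le2\big(4eL(R+1)\big)^n\le(408e\,L^2)^n,$$
a contradiction. ∎

**Neighborhoods.** For $s>s_0$, let $B(s)$ be the base of a core nearest to $s$. Then $B(s)>8L=4r$. For integer vectors $\delta\in[-r,r]^k$ put
$$s[\delta]=s+\sum_{j=0}^{k-1}\delta_jB(s)^j,$$
and let $D(s)$ be the set of these numbers.

They lie at distance less than $B(s)^k/2$ from $s$, while every other core is at distance at least $B(s)^k/2$. So $D(s)$ meets at most one core, that of base $B(s)$. By induction, $n\le r$ moves from $s$ lead to some $s[\delta]$ with $\|\delta\|_1\le n$.

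Since no move increases an index by more than one, every walk of at most $r$ moves from $E$ stays in
$$E'=[s_0+r]\ \cup\bigcup_{s\in E,\ s>s_0}D(s).$$
Note that $E\subseteq E'$ and $\log|E'|=O(\lambda)$.

For $S=\{s_1<\dots<s_n\}\subset\mathbb N\setminus E$, put $X(S)=E'\cup\bigcup_aD(s_a)$. The *shape* of $S$ consists of the following data:

1. the number $n$;
2. the symbol of $s_a[\delta]$, for all $a$ and $\delta$;
3. the results of all comparisons among the numbers $s_a[\delta]$ and the elements of $E'$.

**Lemma 17.** *The sets $S$ with $|S|\le4M$ have at most $2^{O(M\lambda)}$ shapes.*

*Proof.* We first count the possible maps from $\delta$ to the symbol of $s[\delta]$, for a single $s>s_0$. Write $B=B(s)$.

As $B>2r$, the numbers $s[\delta]$ are ordered lexicographically in $(\delta_{k-1},\dots,\delta_0)$. Those in the core form an interval in this order, which leaves $r^{O(1)}$ choices.

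The marked indices of the core are congruent modulo $\gamma_B$, and $\gamma_B$ divides $B$. So $s[\delta]$ can be marked only if $\delta_0$ lies in one residue class modulo $\gamma_B$. This class meets $[-r,r]$ in an arithmetic progression, for which there are $O(r^2)$ choices. Since $\gamma_B\ge r^{k-\alpha}/2$ and $\alpha>k-1$, the number of vectors $\delta$ with $\delta_0$ in the progression is at most
$$(2r/\gamma_B+1)(2r+1)^{k-1}=O(r^\alpha).$$
All other bits are zero. So item 2 has $2^{O(nL^\alpha)}$ possibilities.

The numbers $s_a[\delta]$ are polynomials of degree at most $k$ in the $2n$ quantities $s_a$ and $B(s_a)$. Item 3 is therefore determined by the signs of at most $(n(2r+1)^k+|E'|)^2=2^{O(\lambda)}$ polynomials in $2n$ variables. By Lemma 12 it has $2^{O(n\lambda)}$ possibilities. Summing over $n\le4M$ completes the proof. ∎

**Counting the labelings.** Choose one representative $S^*$ of each shape. Consider a labeling, a parameter vector that realizes it, and the set $S$ given by Lemma 16. Let $S^*$ represent the shape of $S$.

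Define $\pi:X(S)\to X(S^*)$ as the identity on $E'$ and by $\pi(s_a[\delta])=s^*_a[\delta]$. By item 3, this map is well defined and strictly increasing.

Let $i$ be an index reachable from $E\cup S$ in fewer than $r$ moves. Then $\pi(i)$ has the same symbol as $i$, and $\pi$ takes the target of each move from $i$ to the target of the corresponding move from $\pi(i)$. If $i$ is reached from $E$, this holds because $\pi$ fixes all these indices. If $i$ is reached from $S$, it follows from item 2 and the description of $D(s)$. Also, $\pi(i)=1$ exactly when $i=1$.

Now consider the following statement: there is a parameter vector for which every hidden net input, on every $x_j$, lies in its present piece, and the outputs give the present labeling. It is true. By Lemma 13, it stays true when each $\rho_i$ is replaced by $\rho_{\pi(i)}$. By (P), this replacement turns each piece with index $i$, together with its affine function, into the corresponding piece with index $\pi(i)$.

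So the same labeling is realized by a parameter vector all of whose hidden net inputs have indices in $X(S^*)$. It is therefore realized with the activation that agrees with $\psi$ on numbers with index in $X(S^*)$ and is zero elsewhere. This activation depends only on the shape, and has $O(|X(S^*)|)=2^{O(\lambda)}$ pieces.

By Lemmas 15 and 17, the inputs have at most $2^{O(M\lambda)}$ labelings. If they are shattered, then
$$m=O\big(M(L^\alpha+\log(mW))\big).$$
Since $M\le W^2$, this gives $m/M=O(L^\alpha+\log W+\log(m/M))$, and hence $m=O(M(L^\alpha+\log W))$. Substituting $M=W$ for $\psi_0$ and $M=WL$ for $\psi_1$ completes the proof of Theorem 6. ∎
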